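\documentclass[11pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Short Proofs for Kernel Robust Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust hypothesis testing is considered with uncertainty sets that are balls in the maximum mean discrepancy (MMD). Sun and Zou proved that thresholding the MMD between the empirical distribution and the null set attains the optimal Neyman-Pearson error exponent. Their proof rests on Sanov's theorem and the weak topology. In this paper, the exponent is obtained from Jensen's inequality and the convexity of the Kullback-Leibler divergence, by mixing both hypotheses with a small amount of the nominal distributions. The argument also bounds the probability of miss detection at every sample size, uniformly over the alternative set. For the Bayesian setting, mixing with the nominal distributions proves in a few lines that the finite-support approximation of the worst-case error probability converges, with an explicit rate.
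\end{abstract}

\section{Introduction}
In robust hypothesis testing, each hypothesis specifies a set of distributions, and a test is judged by its worst performance over these sets \cite{huber}. Sun and Zou \cite{sunzou} took the sets to be MMD balls $\cP_0,\cP_1$ around the empirical distributions of two training sequences. Their optimality theorem \cite[Theorem 4]{sunzou} concerns the test that rejects the null hypothesis when the empirical distribution of the data is far from $\cP_0$. It states that this test meets the false alarm constraint, and that its worst-case type-II error exponent is the smallest Kullback-Leibler (KL) divergence between the two balls, which no test can exceed. For the Bayesian setting, they showed that the worst-case error probability can be approximated using distributions supported on finitely many random points \cite[Theorem 1]{sunzou}.

The proof of optimality in \cite{sunzou} follows the one given by Zhu, Chen, Chen and Yang \cite{zhu} for a simple null hypothesis. It combines Sanov's theorem on a general alphabet, the metrization of weak convergence by the MMD, and the weak lower semi-continuity of the KL divergence. For a composite null hypothesis, the semi-continuity must also be made uniform over $\cP_0$. A streamlined treatment of related one- and two-sample tests was given in \cite{grootveld} for finite alphabets. In \cite{vera}, finite-sample bounds were derived for composite hypotheses. They concern a different test, and require dominated uncertainty sets, which MMD balls on an uncountable alphabet are not.

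For convex sets, Csisz\'ar \cite{csiszar84} obtained a non-asymptotic form of Sanov's upper bound by conditioning on the rare event (see also \cite{bals}). This bound was applied to composite null hypotheses in \cite{ram}, together with weak compactness and semi-continuity. It does not by itself give the optimality theorem, because the test accepts on a set larger than $\cP_0$, and the KL divergence is not continuous.

The proof of the Bayesian result in \cite{sunzou} establishes the upper semi-continuity of the objective and the existence of least favorable distributions. It then passes through two discretizations and two concavity arguments. Convergence rates were obtained by rounding to a net in \cite[Theorem 2]{sunzou} and, for moment constraints, in \cite{magesh}.

\subsection{Main Contributions}
We give short, self-contained proofs of both theorems. They share one observation: a distribution slightly outside a ball can be moved inside by mixing it with the center.

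For the Neyman-Pearson setting, the lower bound on the exponent takes two steps. The first is Csisz\'ar's conditioning argument, which we prove in full by two applications of Jensen's inequality (Lemma \ref{lem:cond}). The second mixes \emph{both} hypotheses at once, and shows that enlarging the null ball by $\gamma$ costs at most a constant times $\gamma$ in the exponent (Lemma \ref{lem:mix}). This one inequality replaces the topological part of the earlier proofs. The conclusion is also stronger: it holds at every sample size, uniformly over $\cP_1$, and for kernels that need not be characteristic.

For the Bayesian setting, we mix with the center before rounding. The rounded distributions are then feasible at the original radius, so no continuity in the radius is needed. This gives \cite[Theorems 1 and 2]{sunzou} together.

Mixing with a strictly feasible point is the classical Slater argument of convex analysis, and mixtures with the center are used in \cite[Proposition 3]{sunzou} to evaluate the test statistic. To our knowledge, the use of two-sided mixing for this test and the resulting bound \eqref{eq:finite} are new. No result of \cite{sunzou} is used in our proofs.

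\subsection{Paper Organization}
Section \ref{sec:model} fixes the notation and the assumptions. Sections \ref{sec:bayes} and \ref{sec:np} treat the Bayesian and the Neyman-Pearson settings, and can be read independently. Section \ref{sec:conclusion} concludes. Appendix \ref{app:tools} states the textbook inequalities that we use, and Appendix \ref{app:limit} checks that the limits defining the exponent exist.

\section{Preliminaries and Problem Formulation}\label{sec:model}
Let $\cX$ be a Borel subset of $\mathbb R^d$, and let $\cP$ be the set of probability measures on $\cX$. We write $D(\cdot\|\cdot)$ for the KL divergence. Logarithms are natural.

\subsection{Maximum Mean Discrepancy}
Let $k$ be a continuous positive semi-definite kernel on $\cX$ with $0\le k\le K$, and let $\cH$ be its reproducing kernel Hilbert space. The mean embedding and the MMD are
\begin{equation*}
\mu_P=\int k(x,\cdot)\,dP(x),\qquad d_k(P,Q)=\|\mu_P-\mu_Q\|_\cH .
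\end{equation*}
The kernels in \cite{sunzou} metrize weak convergence. They are therefore continuous, because $\|k(x,\cdot)-k(y,\cdot)\|_\cH=d_k(\delta_x,\delta_y)$. Since $\mu_P$ is linear in $P$, MMD balls are convex, and
\begin{equation}\label{eq:shrink}
d_k\big((1-t)P+tQ,\;Q\big)=(1-t)\,d_k(P,Q),\qquad 0\le t\le 1 .
\end{equation}

\subsection{Problem Setup}
Fix nominal distributions $Q_0,Q_1\in\cP$. In \cite{sunzou} they are empirical distributions, but here they can be arbitrary. The uncertainty sets are
\begin{equation*}
\cP_l=\{P\in\cP: d_k(P,Q_l)\le\theta\},\qquad l=0,1,
\end{equation*}
where $0<2\theta<\Delta\triangleq d_k(Q_0,Q_1)$, so that the sets are disjoint.

\textit{1) Bayesian Setting.} The quantity to be approximated is
\begin{equation*}
f=\frac12\sup_{P_0\in\cP_0,\,P_1\in\cP_1}\int\min\{p_0,p_1\}\,d\nu ,
\end{equation*}
where $p_0,p_1$ are densities with respect to any common reference measure $\nu$. It is the largest Bayes error probability of a pair in $\cP_0\times\cP_1$ under equal priors.

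\textit{2) Neyman-Pearson Setting.} We observe i.i.d.\ samples $x^n=(x_1,\dots,x_n)$, with empirical distribution $\hat P_n$. A test $\phi_n:\cX^n\to[0,1]$ gives the probability of rejecting the null hypothesis. Fix $\alpha\in(0,1)$. A sequence of tests $\phi=(\phi_n)$ has \emph{level} $\alpha$ if $E_{P_0}[\phi_n]\le\alpha$ for all $P_0\in\cP_0$ and all $n$. Its worst-case type-II error exponent is
\begin{equation}\label{eq:exponent}
e_M(\phi)=\inf_{P_1\in\cP_1}\lim_{n\to\infty}-\frac1n\log E_{P_1}[1-\phi_n].
\end{equation}
For an arbitrary sequence the limit need not exist. Our results hold whether it is read as $\liminf$ or as $\limsup$, and for the robust kernel test it is an ordinary limit (Appendix \ref{app:limit}). The value $\alpha=1$ has to be excluded, since the test that always rejects has an infinite exponent. Finally, let
\begin{equation*}
D^*=\inf_{P_0\in\cP_0,\,P_1\in\cP_1}D(P_0\|P_1).
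\end{equation*}

\section{Finite-Support Approximation under the Bayesian Setting}\label{sec:bayes}
In this section only, $\cX$ is compact, as in \cite{sunzou}. Given $Z_N=\{z_1,\dots,z_N\}\subseteq\cX$, define $f_N$ in the same way as $f$, with the supremum restricted to distributions supported on $Z_N$. Set $f_N=0$ if there is no such pair in $\cP_0\times\cP_1$. Let
\begin{equation*}
\epsilon_N=\sup_{x\in\cX}\min_{z\in Z_N}\|k(x,\cdot)-k(z,\cdot)\|_\cH .
\end{equation*}

\begin{theorem}\label{thm:bayes}
For any $Z_N$,
\begin{equation}\label{eq:sandwich}
(1-\epsilon_N/\theta)\,f\le f_N\le f .
\end{equation}
If $z_1,z_2,\dots$ are i.i.d.\ from a distribution whose support is $\cX$, then $f_N\to f$ almost surely.
\end{theorem}
\begin{proof}
Clearly $0\le f_N\le f$, so we may assume that $t\triangleq\epsilon_N/\theta\le1$. Let $T(x)$ be the first $z_i$ that minimizes $\|k(x,\cdot)-k(z_i,\cdot)\|_\cH$. Given $P_l\in\cP_l$, $l=0,1$, let $\tilde P_l$ be the distribution of $T(x)$ when $x\sim(1-t)P_l+tQ_l$. Applying $T$ moves a mean embedding by at most $\epsilon_N$. Hence, by \eqref{eq:shrink},
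\begin{equation*}
d_k(\tilde P_l,Q_l)\le\epsilon_N+(1-t)\theta=\theta ,
\end{equation*}
and the pair $(\tilde P_0,\tilde P_1)$ is feasible for $f_N$. For every $z\in Z_N$,
\begin{equation*}
\min_l\tilde P_l(z)\ge(1-t)\min_l P_l(T=z)\ge(1-t)\int_{\{T=z\}}\min\{p_0,p_1\}\,d\nu .
\end{equation*}
Summing over $z$ and taking the supremum over $P_0,P_1$ gives \eqref{eq:sandwich}.

For each integer $j\ge1$, cover $\cX$ by finitely many relatively open sets of the form $\{x:\|k(x,\cdot)-k(y,\cdot)\|_\cH<1/j\}$, $y\in\cX$. Each has positive probability, so almost surely each contains some $z_i$. Then $\epsilon_N\le2/j$ for all large $N$. Thus $\epsilon_N\to0$ almost surely.
\end{proof}

The convergence rate follows as well. Suppose that $k(x,y)=\exp(-\|x-y\|_2^\rho/2\sigma^2)$, and that every $x$ satisfies $\|x-z_i\|_2^\rho\le\delta$ for some $i$. Then $\epsilon_N\le\epsilon\triangleq(2-2e^{-\delta/2\sigma^2})^{1/2}$. Since $2f\le1$, \eqref{eq:sandwich} gives $|2f-2f_N|\le\epsilon/\theta$. The proof did not use $2\theta<\Delta$, so this is \cite[Theorem 2]{sunzou} with the explicit constant $L=1/\theta$.

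\section{Optimal Error Exponent under the Neyman-Pearson Setting}\label{sec:np}

\subsection{Upper Bound for All Tests}
The upper bound is the converse part of the Chernoff-Stein lemma. We include the standard change of measure.

\begin{proposition}\label{prop:converse}
If $\phi$ has level $\alpha$, then for all $P_0\in\cP_0$ and $P_1\in\cP$,
\begin{equation*}
\limsup_{n\to\infty}-\frac1n\log E_{P_1}[1-\phi_n]\le D(P_0\|P_1).
\end{equation*}
In particular, $e_M(\phi)\le D^*$.
\end{proposition}
\begin{proof}
Take any $c>D(P_0\|P_1)$; if there is none, the claim is trivial. Let $G_n=\{x^n:\prod_i\frac{dP_0}{dP_1}(x_i)\le e^{nc}\}$. By the law of large numbers $P_0^n(G_n)\to1$, and so
\begin{equation*}
e^{nc}\,E_{P_1}[1-\phi_n]\ge E_{P_0}\big[(1-\phi_n)\mathbb I_{G_n}\big]\ge P_0^n(G_n)-\alpha\to1-\alpha>0 .\qedhere
\end{equation*}
\end{proof}

\subsection{Optimality of the Robust Kernel Test}
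Let $h(P)=\inf_{P'\in\cP_0}d_k(P,P')$. This is the distance from $\mu_P$ to a convex subset of $\cH$, and hence a convex, 1-Lipschitz function of $\mu_P$. The robust kernel test of \cite{sunzou} is
\begin{equation*}
\psi_n(x^n)=\mathbb I\{h(\hat P_n)>\gamma_n\},\qquad \gamma_n=\sqrt{2K/n}\,\big(1+\sqrt{-\log\alpha}\big).
\end{equation*}
Parts 1) and 3) of the following theorem are \cite[Theorem 4]{sunzou}.

\begin{theorem}\label{thm:np}
The robust kernel test $\psi=(\psi_n)$ has the following properties.\\
1) It has level $\alpha$.\\
2) For every $n$,
\begin{equation}\label{eq:finite}
\sup_{P_1\in\cP_1}E_{P_1}[1-\psi_n]\le\exp\Big(-nD^*+\frac{n\gamma_n}{\theta}\log\frac\Delta\theta\Big).
\end{equation}
3) It is asymptotically optimal: $e_M(\psi)=\sup_{\phi\text{ of level }\alpha}e_M(\phi)=D^*$.
\end{theorem}

The first lemma bounds the probability of a miss using a single distribution near $\cP_0$. The argument is due to Csisz\'ar \cite{csiszar84}.

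\begin{lemma}\label{lem:cond}
Let $P_1\in\cP$, and suppose that $\beta\triangleq E_{P_1}[1-\psi_n]>0$. Then there is an $R\in\cP$ with $h(R)\le\gamma_n$ and $\beta\le e^{-nD(R\|P_1)}$.
\end{lemma}
\begin{proof}
Let $x^n\sim P_1^n$, and let $A=\{h(\hat P_n)\le\gamma_n\}$, an event of probability $\beta$. By symmetry, all the $x_i$ have the same conditional distribution $R$ given $A$. Thus $\mu_R=E[\mu_{\hat P_n}\mid A]$, and Jensen's inequality gives $h(R)\le\gamma_n$.

Since $R\le P_1/\beta$, the density $r=dR/dP_1$ exists and is bounded, so $\log r$ is $R$-integrable. By independence, and Jensen's inequality again,
\begin{equation*}
1=E\Big[\prod_{i=1}^n r(x_i)\Big]\ge\beta\,E\Big[\prod_{i=1}^n r(x_i)\,\Big|\,A\Big]\ge\beta\exp\Big(\sum_{i=1}^nE[\log r(x_i)\mid A]\Big)=\beta\,e^{nD(R\|P_1)} .\qedhere
\end{equation*}
\end{proof}

Mixing $R$ with a little of $Q_0$ moves it into $\cP_0$. This alone may make the divergence from $P_1$ infinite, for example when $Q_0$ is discrete and $P_1$ is continuous. We therefore add some of $Q_0$ to $P_1$ as well, in a way that keeps it inside $\cP_1$.

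\begin{lemma}\label{lem:mix}
If $h(R)\le\gamma$ and $P_1\in\cP_1$, then $D^*\le D(R\|P_1)+\frac\gamma\theta\log\frac\Delta\theta$.
\end{lemma}
\begin{proof}
Let $s=\theta/\Delta$ and $W=sQ_0+(1-s)Q_1$. Then $W\in\cP_1$ by \eqref{eq:shrink}, and $D(Q_0\|W)\le\log(1/s)$ because $W\ge sQ_0$. Let $t=\gamma/(\theta+\gamma)$. Since $d_k(R,Q_0)\le\theta+\gamma$, \eqref{eq:shrink} and the convexity of $\cP_1$ give
\begin{equation*}
(1-t)R+tQ_0\in\cP_0,\qquad (1-t)P_1+tW\in\cP_1 .
\end{equation*}
By the joint convexity of the KL divergence, applied to this pair,
\begin{equation*}
D^*\le(1-t)D(R\|P_1)+tD(Q_0\|W)\le D(R\|P_1)+\frac\gamma\theta\log\frac\Delta\theta .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
1) This is the usual concentration argument for the MMD \cite{gretton}. Let $x^n\sim P_0^n$ with $P_0\in\cP_0$, and let $F=d_k(\hat P_n,P_0)\ge h(\hat P_n)$. By independence,
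$E[F^2]=\frac1nE\|k(x_1,\cdot)-\mu_{P_0}\|_\cH^2\le K/n$, so $E[F]\le\sqrt{K/n}$. Changing one sample changes $F$ by at most $\sqrt{2K}/n$, because $0\le k\le K$. McDiarmid's inequality with $u=\sqrt{-2K(\log\alpha)/n}$ gives
\begin{equation*}
E_{P_0}[\psi_n]\le P_0^n\big(F>E[F]+u\big)\le e^{-nu^2/K}=\alpha^2\le\alpha .
\end{equation*}

2) If $E_{P_1}[1-\psi_n]>0$, apply Lemma \ref{lem:mix} with $\gamma=\gamma_n$ to the distribution $R$ from Lemma \ref{lem:cond}.

3) Since $\gamma_n\to0$, part 2) gives $e_M(\psi)\ge D^*$. By Proposition \ref{prop:converse}, $e_M(\phi)\le D^*$ for every $\phi$ of level $\alpha$, and $\psi$ is one of these by part 1).
\end{proof}

The correction term in \eqref{eq:finite} is of order $\sqrt n$ and does not depend on $P_1$. Hence $\psi$ remains optimal when the worst case in \eqref{eq:exponent} is taken before the limit, that is, when the alternative may change with $n$.

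\section{Conclusion}\label{sec:conclusion}
The optimality of the robust kernel test and the convergence of the finite-support approximation both follow from mixing with the centers of the uncertainty sets. Neither proof uses Sanov's theorem, weak convergence or least favorable distributions, and each yields an explicit non-asymptotic bound. We have not tried to optimize the coefficient of $\sqrt n$ in \eqref{eq:finite}.

\appendices
\section{Standard Inequalities}\label{app:tools}
Besides Jensen's inequality, Fatou's lemma and the law of large numbers, we use the following facts.

\textit{Joint convexity} \cite{vanerven}. For probability measures $P,P',Q,Q'$ and $t\in[0,1]$,
\begin{equation*}
D\big((1-t)P+tP'\,\|\,(1-t)Q+tQ'\big)\le(1-t)D(P\|Q)+tD(P'\|Q').
\end{equation*}

\textit{McDiarmid's inequality} \cite{mcdiarmid}. Let $F$ be a function of $n$ independent variables that changes by at most $c$ when one variable is changed. Then $\Pr(F>E[F]+u)\le\exp(-2u^2/(nc^2))$ for $u\ge0$.

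\textit{Pinsker's inequality} \cite{vanerven}, needed only in Appendix \ref{app:limit}. We have $D(P\|Q)\ge\frac12\|P-Q\|_1^2$, where $\|P-Q\|_1$ is the $L^1$ distance between the densities.

\section{Existence of the Limits}\label{app:limit}
Section \ref{sec:np} proves Theorem \ref{thm:np} with either $\liminf$ or $\limsup$ in \eqref{eq:exponent}. Here we check that the two agree for $\psi$ at each alternative. The argument is adapted from Csisz\'ar's proof that information projections exist \cite{csiszar75}.

\begin{proposition}\label{prop:limit}
For every $P_1\in\cP$, $\ \lim_{n\to\infty}-\frac1n\log E_{P_1}[1-\psi_n]=\inf_{P_0\in\cP_0}D(P_0\|P_1)$.
\end{proposition}
\begin{proof}
The numbers $a_n=\inf\{D(R\|P_1):h(R)\le\gamma_n\}$ increase to a limit $a$. By Lemma \ref{lem:cond}, the $\liminf$ is at least $a$. By Proposition \ref{prop:converse}, it suffices to find, when $a<\infty$, some $P_0\in\cP_0$ with $D(P_0\|P_1)\le a$.

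Choose $R_n$ with $h(R_n)\le\gamma_n$ and $D(R_n\|P_1)\le a_n+1/n$. For $j\ge n$, the midpoint $M=(R_n+R_j)/2$ has $h(M)\le\gamma_n$. By Pinsker's inequality,
\begin{align*}
\tfrac14\|R_n-R_j\|_1^2&\le D(R_n\|M)+D(R_j\|M)\\
&=D(R_n\|P_1)+D(R_j\|P_1)-2D(M\|P_1)\le a-a_n+2/n .
\end{align*}
So the densities $dR_n/dP_1$ converge in $L^1(P_1)$ to the density of some $P_0\in\cP$. Since $d_k(R_n,P_0)\le\sqrt K\|R_n-P_0\|_1$, we have $h(P_0)=0$, and thus $P_0\in\cP_0$. As $u\log u$ is continuous and bounded below, Fatou's lemma along an almost everywhere convergent subsequence gives $D(P_0\|P_1)\le a$.
\end{proof}

This proof, Proposition \ref{prop:converse}, Lemma \ref{lem:cond} and part 1) of Theorem \ref{thm:np} use only that $\cP_0$ is nonempty, convex and closed under $d_k$. Parts 1) and 3) of Theorem \ref{thm:np} therefore hold for every such $\cP_0$ and any $\cP_1$, including balls of radius $\theta=0$.

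\end{document}
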